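\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Si}{Si}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Muon Needs Exponentially Many Steps\\ on Convex Lipschitz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

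\begin{document}
\maketitle

\begin{abstract}
With a fixed momentum parameter, Muon can fail to minimize a convex Lipschitz function. With a suitable momentum schedule tending to one, it is known to converge whenever its iterates stay bounded, though without a rate. We ask whether some tuning of the stepsizes and the momentum gives Muon a polynomial complexity on this class.

We prove that no tuning does. Consider $r\times n$ matrices with $r\ge 9$ and $n\ge\eps^{-3}$, and an accuracy $\eps\le r^{-C}$. Then every schedule, even one that adapts to past subgradients, needs $\eps^{-\Omega(r)}$ steps in the worst case. The exponent has the right order. One explicit monotone schedule gives the last iterate of unmodified Muon the anytime rate $T^{-\Omega(1/r)}$, for every $n$ and with no boundedness assumption. The complexity of optimally tuned Muon in this regime is therefore $\eps^{-\Theta(r)}$, whereas known modifications of Muon are polynomial in $r$ and $1/\eps$.
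\end{abstract}

\section{Introduction}

Muon \cite{muon} updates a weight matrix along the polar factor of a moving average of its gradients. Most of its theory assumes a smooth objective. Parshakova, Khaled, Crawshaw, Garrigos and Gower \cite{PKCGG} showed that some such assumption is needed when the momentum parameter $\beta$ is fixed. They gave a convex Lipschitz function of two matrix entries on which Muon stays away from the minimum forever.

Their function depends on $\beta$, and the gap they certify is of order $1-\beta$. They therefore left two questions open \cite[Appendix D]{PKCGG}. Can a schedule $\beta_t\uparrow1$ restore convergence? Can Muon have a \emph{complexity} guarantee, in which the hyperparameters are tuned to a known horizon $T$?

Lai, Lin and Zhang \cite{LLZ} have since extended the counterexample to every fixed $\beta$, with adaptive stepsizes and almost every initialization. They also proved that Muon converges when $1-\beta_t$ is proportional to a vanishing, nonsummable stepsize, provided that the iterates are bounded. That result is asymptotic, and their finite-time bound is for a different algorithm. In view of these results, one might expect a good momentum schedule to make Muon efficient on convex Lipschitz functions.

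We show that this is not the case. Against any schedule and any large horizon $T$, we build a convex function on which the error of Muon stays above $1/\mathrm{polylog}(T)$ for $T$ steps. The matrices involved have only $\mathrm{polylog}(T)$ rows and columns. Unlike those of \cite{PKCGG,LLZ}, our function is not diagonal. It drives the momentum along a prescribed curve whose singular vectors rotate at many different speeds.

We then prove a convergence rate for unmodified Muon whose exponent depends on the dimension in the same way. Thus scheduling the momentum does make Muon converge, but the best worst-case rate it can give on $m\times n$ matrices, uniformly in the longer side, is $T^{-\Theta(1/\min\{m,n\})}$.

\subsection{Contributions}

\noindent{\bf A counterexample for every schedule.} Theorem~\ref{thm:lower} covers adaptive stepsizes together with scheduled or adaptive momentum. It holds for every choice of subgradients and every averaging of the iterates. It rules out any complexity bound for Muon that is polynomial in the dimensions and $1/\eps$ (Corollary~\ref{cor:square}).\\[0.25cm]
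\noindent{\bf An anytime rate for unmodified Muon.} Theorem~\ref{thm:upper} bounds the error of the last iterate on every convex Lipschitz function that has a minimizer. To our knowledge it is the first rate for Muon on this whole class.\\[0.25cm]
\noindent{\bf The complexity of Muon.} The two bounds agree up to an absolute constant factor in the exponent (Corollary~\ref{cor:tight}).

\section{Muon with a schedule}

We work in $\R^{m\times n}$ with the trace inner product and write $r=\min\{m,n\}$. Lipschitz constants refer to the Frobenius norm. If $M=U\Sigma V^\top$ is a reduced SVD, then $\polar(M)=UV^\top$, and $\polar(0)=0$. Thus $\|\polar(M)\|_{\op}\le1$ and $\ip{\polar(M)}{M}=\|M\|_{\nuc}$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants, which may change from line to line.

We study the iteration
\begin{equation}\label{eq:muon}\tag{Muon}
\begin{aligned}
M_t&=\beta_tM_{t-1}+(1-\beta_t)G_t,\qquad G_t\in\partial f(W_t),\qquad M_{-1}=0,\\
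W_{t+1}&=W_t-\lambda_t\polar(M_t),
\end{aligned}
\end{equation}
and we write $\gamma_t=1-\beta_t$.

\begin{definition}\label{def:schedule}
A \emph{schedule} is a deterministic rule that gives $\beta_t\in[0,1)$ as a function of $G_0,\dots,G_{t-1}$, and $\lambda_t>0$ as a function of $G_0,\dots,G_t$. The rule may be designed with knowledge of $m$, $n$, the horizon and the target accuracy.
\end{definition}

No monotonicity or regularity is required. All offline sequences are schedules, including those with warm-up, momentum restarts or $\beta_t\uparrow1$. So are the adaptive stepsize rules of \cite{PKCGG,LLZ}. Regularized Muon is covered by absorbing the factor $\|M_t\|_{\nuc}$ into $\lambda_t$, and the initialization $M_0=G_0$ by taking $\beta_0=0$.

\section{A counterexample for every schedule}\label{sec:lower}

Our main result is the following lower bound. The proofs for this section are in Appendix~\ref{app:lower}.

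\begin{theorem}[No schedule makes Muon fast]\label{thm:lower}
There is an absolute constant $T_0$ with the following property. Let $T\ge T_0$ and $1\le k\le\log_2T$ be integers, and let
\[
\eps=T^{-10/k}(\log T)^{-8},\qquad m\ge3k+6,\qquad n\ge\eps^{-3}.
\]
For every schedule and every $W_0\in\R^{m\times n}$ there is a convex, piecewise affine, $1$-Lipschitz function $f$, with a minimizer $W^\star$ satisfying $\|W_0-W^\star\|_F<1$, such that the iterates of \eqref{eq:muon} obey
\[
f(W)-\inf f\ge\eps\qquad\text{for every $W$ in the affine hull of }W_0,\dots,W_T.
\]
The function $f$ is differentiable at $W_0,\dots,W_{T-1}$. The same conclusions hold, with the same $f$, for all initializations in a neighborhood of $W_0$.
\end{theorem}

For fixed $k$, the theorem gives a polynomial lower bound whose exponent is inversely proportional to the number of rows. For $k$ of order $\log T$, it gives the following.

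\begin{corollary}[No polynomial complexity]\label{cor:square}
Let $n$ be large enough. For every schedule there is a convex $1$-Lipschitz function on $\R^{n\times n}$, with a minimizer within distance $1$ of $W_0$, such that
\[
f(W_t)-\inf f>n^{-1/3}\qquad\text{for all }t\le\exp(n^{1/25}).
\]
\end{corollary}

We keep one ingredient of the counterexamples in \cite{KRSJ,PKCGG}. If the momentum has a diagonal $2\times2$ block with opposite signs, then Muon does not change the trace of the corresponding block of $W$. Any error in that trace is never corrected. The difficulty is to preserve these signs when $\beta_t$ is close to one, because the average of many subgradients then tends to become small.

To do so, we choose the momentum first and the function afterwards. Suppose that the momentum sits at a point $Z(v)$ of a curve and that the momentum parameter is $b$. Set
\begin{equation}\label{eq:Gamma}
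\Delta(b)=\min\{\log(1/b),T\},\qquad
\Gamma(v,b)=\frac{Z(v+\Delta(b))-bZ(v)}{1-b},
\end{equation}
with $\Delta(0)=T$. The gradient $\Gamma(v,b)$ moves the momentum to $Z(v+\Delta(b))$. The next proposition gives a curve for which all these gradients are compatible with convexity.

\begin{proposition}[The momentum curve]\label{prop:curve}
Let $T,k,m,n$ be as in Theorem~\ref{thm:lower}, and put $\ell=\log T$, $K=T^{2/k}$ and $\mu=K^{-4}\ell^{-7}$. There is a curve $Z:\R\to\R^{m\times n}$, with polar factor $Q(v)=\polar(Z(v))$, such that for all $b\in[0,1-\frac1{2T}]$:
\begin{enumerate}
\item[(a)] $Z(v)$ is block diagonal, and its first block is $\mu\Diag(1,-1)$;
\item[(b)] $\|\Gamma(v,b)\|_F\le CK\sqrt\ell$;
\item[(c)] whenever $v$, $v+\Delta(b)$ and $v'$ lie in $[0,T^2]$,
\[
\ip{\Gamma(v,b)}{Q(v')}\le-\mu\ \text{ if }v'\le v,
\qquad
\ip{\Gamma(v,b)}{Q(v')}\ge\mu\ \text{ if }v'\ge v+\Delta(b).
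\]
\end{enumerate}
\end{proposition}

By (c), each gradient defines a linear function that increases along every earlier step of Muon and decreases along every later one. The current iterate therefore maximizes it over the whole trajectory, \emph{whatever the stepsizes are}. A maximum of affine functions then has exactly the prescribed gradients.

Informally, (c) asks the correlation $\varphi(v-v')=\ip{Z(v)}{Q(v')}$ to satisfy $\varphi+\varphi'<0$ at positive lags and $\varphi+\varphi'>0$ at negative lags. At short lags we use $e^{-2|x|}$. A single rotating row would have to move very fast to imitate the cusp at zero, and this would force a large Lipschitz constant. We split the frequencies among about $k$ rows instead. The fast rows can then be given small singular values, since the polar factor normalizes each row separately. At long lags we need an odd correlation, which we obtain by rotating the left singular vectors as well.

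\section{A matching rate for Muon on Lipschitz nonsmooth functions}\label{sec:upper}

Theorem~\ref{thm:lower} has a finite horizon, and its exponent depends on the number of rows. Our second theorem shows that neither feature can be removed. The proofs for this section are in Appendix~\ref{app:upper}.

\begin{theorem}[Anytime last-iterate rate of Muon]\label{thm:upper}
Let $f:\R^{m\times n}\to\R$ be convex and $1$-Lipschitz, with a minimizer $W^\star$. Run \eqref{eq:muon} with arbitrary subgradients and with
\[
\beta_t=1-\frac1{\sqrt{t+1}},\qquad \lambda_t=\frac1{(t+1)^{1-\alpha}},\qquad \alpha=\frac1{204(r+1)}.
\]
Then for every $T\ge1$,
\[
f(W_T)-f(W^\star)\le C\,r^{7/2}\,\bigl(1+\|W_0-W^\star\|_{\op}\bigr)^2\,T^{-\alpha}.
\]
\end{theorem}

These iterates do not change when $f$ is multiplied by a positive number, so the schedule needs no knowledge of the Lipschitz constant.

The proof tracks the sum of $f(W_t)$ and a multiple of $\|M_t\|_{\nuc}$. Such an energy decreases in continuous time \cite{LLZ}, but a discrete step can increase it by an amount proportional to the stepsize. We bound the net increase over long windows by an induction on the number of large singular values of the momentum. Each of the $r+1$ levels multiplies the window length by a fixed power of the inverse accuracy, which is the source of the exponent.

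To combine the two theorems, consider all convex $1$-Lipschitz functions on $\R^{m\times n}$ that have a minimizer within Frobenius distance $1$ of $W_0$. Let $\mathcal T(m,n,\eps)$ be the least $T$ for which some schedule guarantees $\min_{t\le T}f(W_t)-\inf f\le\eps$ on all of them.

\begin{corollary}[Complexity of optimally tuned Muon]\label{cor:tight}
There is an absolute constant $C$ such that, for all $r\ge9$, $\eps\le r^{-C}$ and $n\ge\eps^{-3}$,
\[
\eps^{-r/220}\le\mathcal T(r,n,\eps)\le\eps^{-250r}.
\]
\end{corollary}

By comparison, Muon with error feedback has error $O(r\log T/\sqrt T)$ on the same class for fixed $\beta$ \cite[Section 4]{PKCGG}. The MAGD method of \cite{LLZ} has complexity $O(r\eps^{-2})$.

\section{Conclusions and future directions}

Both questions raised in \cite{PKCGG} now have quantitative answers. A momentum schedule gives Muon an anytime rate on convex Lipschitz functions, and no schedule gives it a complexity polynomial in the dimensions and $1/\eps$. The worst-case advantage of modifications such as error feedback therefore cannot be recovered by tuning.

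It remains to find the sharp constant in the exponent. It also remains to determine the rate when both $m$ and $n$ are fixed and $\eps\to0$, a regime in which our lower bound does not apply.

\section{Limitations}

The function in Theorem~\ref{thm:lower} depends on the schedule and on $T$, and its neighborhood of bad initializations may be very small. The theorem thus does not contain the results of \cite{PKCGG,LLZ} for fixed $\beta$, which hold for all time and almost every initialization. Our constants are large and not optimized. The results describe worst-case asymptotics and make no prediction about practical training runs.

Definition~\ref{def:schedule} excludes randomized rules, rules that use function values, and a $\beta_t$ that depends on the current subgradient $G_t$. Theorem~\ref{thm:upper} assumes exact subgradients. We do not treat Nesterov momentum, weight decay or approximate polar factors. Exactness matters for our construction, because its momentum has very small singular values.

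\begin{thebibliography}{PKC+26}
\bibitem[ALW26]{ALW} J.~Abernethy, J.~Lazarsfeld and A.~Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.
\bibitem[DP14]{DP} C.~Daskalakis and Q.~Pan. A counter-example to Karlin's strong conjecture for fictitious play. FOCS, 2014.
\bibitem[JJB+24]{muon} K.~Jordan, Y.~Jin, V.~Boza, J.~You, F.~Cesista, L.~Newhouse and J.~Bernstein. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem[JMMM26]{JMMM} R.~Jiang, Z.~Mhammedi, M.~Mohri and A.~Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.
\bibitem[KP70]{KP} S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. Studia Mathematica 34, 1970.
\bibitem[KRSJ19]{KRSJ} S.~P.~Karimireddy, Q.~Rebjock, S.~Stich and M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
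\bibitem[LLZ26]{LLZ} L.~Lai, T.~Lin and J.~Zhang. Nonsmooth optimization via orthogonalized momentum. arXiv:2609.13677, 2026.
\bibitem[LT26]{LT} M.~Li and T.~Tsuchiya. Muon with finite Newton--Schulz: The smoothing benefit in nonsmooth nonconvex optimization. arXiv:2608.26288, 2026.
\bibitem[MPT+18]{MPT} C.~J.~Maddison, D.~Paulin, Y.~W.~Teh, B.~O'Donoghue and A.~Doucet. Hamiltonian descent methods. arXiv:1809.05042, 2018.
\bibitem[NY83]{NY} A.~Nemirovski and D.~Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
\bibitem[PKC+26]{PKCGG} T.~Parshakova, A.~Khaled, M.~Crawshaw, G.~Garrigos and R.~M.~Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
\bibitem[Rob51]{Rob} J.~Robinson. An iterative method of solving a game. Annals of Mathematics 54, 1951.
\bibitem[RR07]{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. NIPS, 2007.
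\bibitem[Wan25]{Wang} Y.~Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.
\bibitem[YHL26]{YHL} Y.~Yang, Y.~He and S.~Li. Convergence of spectral descent for non-smooth optimization. arXiv:2605.26977, 2026.
\end{thebibliography}

\clearpage
\appendix
\part*{Supplementary Material}

\section{Prior work}

\paragraph{Counterexamples.}
Karimireddy et al.\ \cite{KRSJ} showed that signed subgradient descent can be trapped on a line. Parshakova et al.\ \cite{PKCGG} reduced Muon on diagonal functions to signed momentum and extended that example. They treat every fixed $\beta$ with nonincreasing offline stepsizes, and $\beta<1/2$ with adaptive ones. Lai et al.\ \cite[Theorem 3.1]{LLZ} removed the restriction $\beta<1/2$. These are the closest negative results, and all of them keep $\beta$ constant. The oracle lower bound in \cite{LLZ} applies to general first-order methods and is polynomial.

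\paragraph{Nonsmooth convergence results.}
The closest positive result is \cite[Theorem 3.2]{LLZ}. It is more general than Theorem~\ref{thm:upper} in allowing nonconvex objectives and inexact polar factors, but it assumes bounded iterates and gives no rate. The rates we know of either restrict the function class, as with sharpness in \cite{YHL}, or change the iteration \eqref{eq:muon}. The changes include error feedback \cite{PKCGG}, an added gradient branch \cite{LLZ}, and a smoothed polar map used with randomized query points \cite{JMMM,LT}. In \cite{LT} the smoothing comes from the Newton--Schulz iteration itself.

\paragraph{Fictitious play.}
The Muon direction is follow-the-leader over the operator norm ball \cite{JMMM}. When $f$ is a maximum of linear functions, $W_0=0$, $\lambda_t$ is constant and $\beta_t=t/(t+1)$, Muon is an alternating form of fictitious play. Robinson \cite{Rob} proved that fictitious play converges by an induction on the number of pure strategies, and slow examples appear in \cite{DP,Wang,ALW}. Her induction is the model for Lemma~\ref{lem:drift}. We induct on singular values because our strategy sets are infinite. The slow examples use uniform weights, whereas a schedule may reweight both players arbitrarily.

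\paragraph{Tools.}
Choosing the subgradients first and then fitting a maximum of affine functions is the resisting oracle method \cite{NY}. Lemma~\ref{lem:sample} is the random Fourier feature argument of \cite{RR}. Our odd kernel uses the classical fact that the triangular sign pattern factors through Hilbert space at logarithmic cost, which goes back to \cite{KP}. The energy in Appendix~\ref{app:upper} is a time-varying version of the Lyapunov function of \cite{LLZ}, and is of the Hamiltonian type studied in \cite{MPT}.

\section{Proofs in Section~\ref{sec:lower}}\label{app:lower}

Throughout this appendix $T\ge T_0$, and $T_0$ is increased whenever needed. Recall that $\ell=\log T$ and $K=T^{2/k}$, so that
\[
k\le2\ell,\qquad 4\le K\le T^2,\qquad K^k=T^2,\qquad \eps=K^{-5}\ell^{-8}.
\]
We use the parameters
\[
\mu=K^{-4}\ell^{-7},\qquad A=\ell^{-2},\qquad s=K^{-2}\ell^{-3},\qquad \xi=\frac\mu\ell,\qquad \eta=\frac{\mu}{K\ell}.
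\]
All of them lie in $[T^{-11},1/2]$. For a function $g$ we write $\cD g=g+g'$.

\subsection{Curves with a prescribed correlation}

\begin{lemma}\label{lem:sample}
Let $\nu$ be a probability measure on $[-B,B]$, where $1\le B\le T^{10}$, and let $\hat\nu(x)=\int e^{\ii\omega x}\,d\nu(\omega)$. Let $p=\lceil C\ell\eta^{-2}\rceil$ with $C$ large enough. There are $\omega_1,\dots,\omega_p\in[-B,B]$ such that $\chi(x)=\frac1p\sum_{l=1}^pe^{\ii\omega_lx}$ satisfies
\[
|\chi(x)-\hat\nu(x)|\le\eta,\qquad|\chi'(x)-\hat\nu'(x)|\le B\eta\qquad\text{for }|x|\le T^2.
\]
\end{lemma}

\begin{proof}
Draw the $\omega_l$ independently from $\nu$. The four functions $\cos\omega x$, $\sin\omega x$, $\frac\omega B\cos\omega x$ and $\frac\omega B\sin\omega x$ are bounded by $1$ and are $B$-Lipschitz in $x$. Take a grid of mesh at most $\eta/(8B)$ in $[-T^2,T^2]$, with $T^{O(1)}$ points. By Hoeffding's inequality, each empirical mean at each grid point deviates from its expectation by more than $\eta/4$ with probability at most $2e^{-p\eta^2/32}$. By a union bound, some sample has no such deviation. For that sample, the four deviations are at most $\eta/2$ on the whole interval.
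\end{proof}

The \emph{curve associated with $\nu$} is $e(v)=p^{-1/2}(e^{\ii\omega_lv})_{l\le p}\in\mathbb C^p$. We identify $\mathbb C^p$ with $\R^{2p}$ and use the real inner product. Then $\|e(v)\|_2=1$, $\|e'(v)\|_2\le B$, and
\begin{equation}\label{eq:inner}
\ip{e(v)}{e(v')}=\re\chi(v-v'),\qquad \ip{e(v)}{\ii e(v')}=\im\chi(v-v').
\end{equation}

\subsection{The momentum curve}

The matrix $Z(v)$ is block diagonal, with the rectangular blocks listed below, and is padded with zeros to size $m\times n$. The polar factor of such a matrix is computed block by block.

\paragraph{The first block.}
This is $\mu\Diag(1,-1)$, with polar factor $\Diag(1,-1)$.

\paragraph{The short-range blocks.}
Let $\rho$ be the Cauchy law with density $2/(\pi(4+\omega^2))$. It satisfies $\hat\rho(x)=e^{-2|x|}$ and $\rho(|\omega|>z)\le2/z$. Define the bands
\[
I_1=\{|\omega|\le K\},\qquad I_j=\{K^{j-1}<|\omega|\le K^j\}\quad(2\le j\le k+4).
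\]
Their masses $c_j=\rho(I_j)$ satisfy
\begin{equation}\label{eq:mass}
0<c_jK^j\le2K.
\end{equation}
Let $e_j$ and $\chi_j$ be associated with $\rho$ conditioned on $I_j$, taking $B=K^j\le T^{10}$. For each $j\le k+4$ we include the $1\times2p$ block $c_je_j(v)^\top$. Its polar factor is $e_j(v)^\top$.

\paragraph{The long-range block.}
Let $e_g$ and $\chi_g$ be associated with the standard Gaussian law conditioned on $[-\ell,\ell]$, taking $B=\ell$. Let $e_\nu$ and $\chi_\nu$ be associated with the law $\nu$ of density $1/(3\ell\omega)$ on $[T^{-3},1]$, taking $B=1$. Define the unit vectors
\[
a(v)=\bigl(\sqrt{1-s^2}\,e_g(v),\ s\,e_\nu(v)\bigr),\qquad q(v)=\bigl(0,\ -\ii e_\nu(v)\bigr)\qquad\text{in }\R^{4p}.
\]
For $1\le j\le k$ let $\theta_j=K^{-j}/32$. Let $Y(v)\in\R^{2k\times2k}$ be block diagonal, with $j$-th block the orthogonal projection of $\R^2$ onto the line through $(\cos\theta_jv,\sin\theta_jv)$. The last block of $Z(v)$ is the $2k\times8kp$ matrix
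\[
A\,Y(v)\otimes a(v)^\top+\xi\,(I-Y(v))\otimes q(v)^\top.
\]
It is the product of the positive definite matrix $AY(v)+\xi(I-Y(v))$ and the matrix
\[
Y(v)\otimes a(v)^\top+(I-Y(v))\otimes q(v)^\top.
\]
The latter has orthonormal rows because $Y(v)$ is an orthogonal projection. It is therefore the polar factor of the block.

In total we use $2+(k+4)+2k=3k+6$ rows and $O(kp)=O(K^{10}\ell^{18})$ columns. The number of columns is at most $\eps^{-3}=K^{15}\ell^{24}$, so the blocks fit.

\subsection{The correlation between the curve and its polar factor}

Put $d(x)=\sum_{j=1}^k\sin^2(\theta_jx)$ and $\varsigma(x)=\im\hat\nu(x)$. For all $x$ we have $0\le d\le k$, $|d'|\le1$, $|\varsigma|\le1$ and $|\varsigma'|\le1$.

\begin{lemma}\label{lem:far}
If $32\le|x|\le T^2$, then $\sign(x)\,\cD(d\varsigma)(x)\ge1/(24K^2\ell)$.
\end{lemma}

\begin{proof}
The numbers $|x|K^{-j}/32$ are at least $1$ for $j=0$ and less than $1$ for $j=k$. Hence $\theta_j|x|\in[1/K,1]$ for some $1\le j\le k$, which gives $\sqrt{d(x)}\ge1/(2K)$. It follows that
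\[
|d'(x)|\le2\sqrt{d(x)}\sum_j\theta_j\le\frac{\sqrt{d(x)}}{8K}\le\frac{d(x)}4.
\]
Next let $\Si(x)=\int_0^x\frac{\sin z}z\,dz$. Then
\[
3\ell\,\varsigma(x)=\Si(x)-\Si(x/T^3),\qquad 3\ell\,\varsigma'(x)=\frac{\sin x-\sin(x/T^3)}x.
\]
For $z>0$ we have $\Si(z)\le z$, and integration by parts gives $|\Si(z)-\pi/2|\le2/z$. Since $\varsigma$ is odd,
\[
3\ell\sign(x)\varsigma(x)\ge\frac\pi2-\frac1{16}-\frac1T\ge1,\qquad 3\ell\,|\varsigma'(x)|\le\frac1{16}.
\]
Therefore $\sign(x)\cD(d\varsigma)\ge d\,|\varsigma|\,(1-\frac14-\frac1{16})\ge\frac12\cdot\frac1{4K^2}\cdot\frac1{3\ell}$.
\end{proof}

\begin{lemma}\label{lem:kernel}
We have $\ip{Z(v)}{Q(v')}=\varphi(v-v')$ for a function $\varphi=\psi+\zeta$ with the following properties. First, $|\zeta|\le2K^{-4}T^{-2}$. Second, $\psi$ is continuous and piecewise smooth, and
\[
-\sign(x)\,\cD\psi(x)\ge4\mu\qquad\text{for }0<|x|\le T^2.
\]
\end{lemma}

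\begin{proof}
With $x=v-v'$ we have
\[
\ip{Y(v)}{Y(v')}=\ip{I-Y(v)}{I-Y(v')}=k-d(x),\qquad\ip{Y(v)}{I-Y(v')}=d(x).
\]
Summing over the blocks and using \eqref{eq:inner} gives
\begin{align*}
\varphi={}&2\mu+\sum_jc_j\re\chi_j+A(k-d)\bigl((1-s^2)\re\chi_g+s^2\re\chi_\nu\bigr)-As\,d\im\chi_\nu\\
&+\xi\bigl((k-d)\re\chi_\nu+s\,d\im\chi_\nu\bigr).
\end{align*}
Let $\zeta(x)=-\int_{|\omega|>K^{k+4}}\cos(\omega x)\,d\rho(\omega)$. The tail bound on $\rho$ gives the first property. Set $\psi=\varphi-\zeta$, and compare it with
\[
\psi_0(x)=e^{-2|x|}+A(1-s^2)(k-d(x))e^{-x^2/2}-As\,d(x)\varsigma(x).
\]
The difference $\psi-\psi_0$ is a sum of the smooth terms listed below. For each we bound both its value and its derivative on $[-T^2,T^2]$.
\begin{itemize}
\item The constant $2\mu$.
\item The sampling errors of the bands. By \eqref{eq:mass} they total $O(kK\eta)=O(\mu)$.
\item The error from replacing $\re\chi_g$ by $e^{-x^2/2}$. Conditioning the Gaussian changes its Fourier transform, and the derivative of that transform, by $O(e^{-\ell^2/2})$. This term is thus $O(Ak(\ell\eta+e^{-\ell^2/2}))=O(\mu)$.
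\item The error from replacing $\im\chi_\nu$ by $\varsigma$, which is $O(Ask\eta)=O(\mu)$.
\item The term $As^2(k-d)\re\chi_\nu$, which is $O(As^2k)=O(\mu)$.
\item The term with the factor $\xi$, which is $O(\xi k)=O(\mu)$.
\end{itemize}
Hence $|\cD\psi-\cD\psi_0|\le C\mu$. Since $\ell$ is large, it suffices to show that $-\sign(x)\cD\psi_0(x)\ge\mu\ell/24$.

The first term of $\psi_0$ contributes $e^{-2|x|}$ to $-\sign(x)\cD\psi_0(x)$ when $x>0$, and $3e^{-2|x|}$ when $x<0$. The contribution of the second term has absolute value at most
\[
Ak(2+|x|)e^{-x^2/2}\le\tfrac12e^{-2|x|},
\]
because $Ak\le2/\ell$. If $|x|\ge32$, Lemma~\ref{lem:far} shows that the third term contributes at least $As/(24K^2\ell)=\mu\ell/24$, as required. If $|x|<32$, the third term contributes at least $-3Ask\ge-1/\ell$. The total is then at least $\frac12e^{-64}-1/\ell\ge\mu\ell/24$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curve}]
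Part (a) holds by construction. Write $\Delta=\Delta(b)$. By \eqref{eq:Gamma},
\begin{equation}\label{eq:Delta}
0\le e^{-\Delta}-b\le e^{-T},\qquad\frac12\le\frac{1-e^{-\Delta}}{1-b}\le1.
\end{equation}
For every continuous, piecewise smooth $g$,
\begin{equation}\label{eq:ftc}
g(x+\Delta)-e^{-\Delta}g(x)=\int_0^\Delta e^{z-\Delta}\,\cD g(x+z)\,dz,
\qquad\text{and}\qquad\int_0^\Delta e^{z-\Delta}dz=1-e^{-\Delta}.
\end{equation}

Applying \eqref{eq:ftc} to $Z$ shows that $\Gamma(v,b)$ is a convex combination of $Z(v)$ and of values of $Z+Z'$. We have $\|Z\|_{\nuc}\le2\mu+1+Ak+\xi k=O(1)$. By \eqref{eq:mass}, the derivative of each of the $k+4$ short-range blocks has norm at most $2K$. For the long-range block, use $\|Y\|_F=\|I-Y\|_F=\sqrt k$, $\|Y'\|_F\le1$, $\|a'\|_2\le\ell$ and $\|q'\|_2\le1$. Its derivative then has norm at most $A(1+\ell\sqrt k)+\xi(1+\sqrt k)=O(1)$. So $\|Z'\|_F=O(K\sqrt\ell)$, which proves (b).

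For (c), let $x=v-v'$. Lemma~\ref{lem:kernel} and \eqref{eq:ftc} give
\[
\ip{\Gamma(v,b)}{Q(v')}
=\frac{\int_0^\Delta e^{z-\Delta}\cD\psi(x+z)\,dz}{1-b}
+\frac{\zeta(x+\Delta)-e^{-\Delta}\zeta(x)+(e^{-\Delta}-b)\varphi(x)}{1-b}.
\]
Since $|\varphi|\le\|Z\|_{\nuc}$, the last fraction has absolute value at most $2T(4K^{-4}T^{-2}+Ce^{-T})\le\mu$. If $v'\le v$, then $[x,x+\Delta]\subset[0,T^2]$, and the first fraction is at most $-2\mu$ by Lemma~\ref{lem:kernel} and \eqref{eq:Delta}. If $v'\ge v+\Delta$, then $[x,x+\Delta]\subset[-T^2,0]$, and it is at least $2\mu$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:square}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $E\in\R^{m\times n}$ have $E_{11}=E_{22}=1$ and all other entries zero. By Proposition~\ref{prop:curve}(a), $E$ is orthogonal to every $Q(v)$ and every $\Gamma(v,b)$. Fix $\Lambda=1+CK\sqrt\ell$, with $C$ from Proposition~\ref{prop:curve}(b).

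\emph{Step 1: the gradients.} We define $G_0,\dots,G_{T-1}$ recursively and feed them to the schedule. Start from $u_{-1}=w_{-1}=v_{-1}=0$. At step $t$, the earlier gradients determine $\beta_t$. Put $u_t=\beta_tu_{t-1}+\gamma_t>0$, and call $t$ \emph{active} if $\gamma_t\ge u_t/(2T)$. Step $0$ is active.
\begin{itemize}
\item If $t$ is not active, set $w_t=\beta_tw_{t-1}$, $v_t=v_{t-1}$ and $\Gamma_t=0$.
\item If $t$ is active, set $w_t=\beta_tw_{t-1}+\gamma_t$ and
\[
b_t=\frac{\beta_tw_{t-1}}{w_t},\qquad v_t=v_{t-1}+\Delta(b_t),\qquad\Gamma_t=\Gamma(v_{t-1},b_t).
\]
Since $w_t\le u_t$, we have $1-b_t=\gamma_t/w_t\ge1/(2T)$, so Proposition~\ref{prop:curve} applies.
\end{itemize}
In both cases let $G_t=(\Gamma_t+\frac\mu4E)/\Lambda$. The schedule then determines $\lambda_t$. We define $M_t$ and $W_{t+1}$ by the recursions in \eqref{eq:muon}. Note that $0\le v_0\le\dots\le v_{T-1}\le T^2$.

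\emph{Step 2: the directions.} In both cases $\gamma_t\Gamma_t=w_tZ(v_t)-\beta_tw_{t-1}Z(v_{t-1})$. By induction,
\[
\Lambda M_t=w_tZ(v_t)+u_t\tfrac\mu4E.
\]
We have $u_0=w_0$. For $t\ge1$, using $\beta_tu_{t-1}\le u_t$,
\[
\frac{u_t-w_t}{u_t}\le\frac{\beta_t(u_{t-1}-w_{t-1})}{u_t}+\frac1{2T}\le\frac{u_{t-1}-w_{t-1}}{u_{t-1}}+\frac1{2T}.
\]
Hence $w_t\ge u_t/2$ for all $t<T$. The first block of $\Lambda M_t$ is $\mu\Diag(w_t+u_t/4,\,-w_t+u_t/4)$, and its polar factor is $\Diag(1,-1)$. The other blocks are positive multiples of those of $Z(v_t)$. Thus
\[
\polar(M_t)=Q(v_t),\qquad W_{t+1}=W_t-\lambda_tQ(v_t).
\]
For active $t$, Proposition~\ref{prop:curve}(c) gives
\begin{equation}\label{eq:pattern}
\ip{\Gamma_t}{Q(v_i)}\le-\mu\quad(i<t),\qquad\ip{\Gamma_t}{Q(v_i)}\ge\mu\quad(i\ge t).
\end{equation}
Let $\lambda_{\min}=\min_{t<T}\lambda_t$. Summing over the steps between $t$ and $t'$ yields
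\begin{equation}\label{eq:exposed}
\ip{\Gamma_t}{W_{t'}-W_t}\le-\mu\lambda_{\min}\qquad\text{for active $t$ and all }t'\in\{0,\dots,T\}\setminus\{t\}.
\end{equation}

\emph{Step 3: the function.} Let $\delta=\min\{\lambda_{\min}/2,\ 1/(4\sqrt m)\}$ and define
\[
f(W)=\frac1\Lambda\max\Bigl\{0,\ \max_{t\text{ active}}\bigl(\ip{\Gamma_t}{W-W_t}+\mu\delta\bigr)\Bigr\}
+\frac\mu{4\Lambda}\bigl|1+\ip{E}{W-W_0}\bigr|.
\]
This function is convex, piecewise affine, nonnegative and $1$-Lipschitz. By \eqref{eq:exposed}, exactly one term attains the maximum at $W_t$ for $t<T$. It is the term of index $t$ if $t$ is active, and the term $0$ otherwise. Moreover $\ip E{W_t-W_0}=0$ for all $t\le T$. So $f$ is affine near $W_t$, with gradient $G_t$, for every $t<T$. By induction, $W_0,\dots,W_T$ are the iterates of \eqref{eq:muon} on $f$.

\emph{Step 4: the gap.} Let $W^\star=W_0-\delta Q(v_0)-E/2$. Then $\|W^\star-W_0\|_F\le\frac14+\frac1{\sqrt2}<1$ and $\ip E{W^\star-W_0}=-1$. By \eqref{eq:pattern}, $\ip{\Gamma_0}{W^\star-W_0}\le-\mu\delta$. For active $t\ge1$,
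\[
\ip{\Gamma_t}{W^\star-W_t}=\Bigl\langle\Gamma_t,\ (\lambda_0-\delta)Q(v_0)+\sum_{i=1}^{t-1}\lambda_iQ(v_i)\Bigr\rangle\le-\mu\delta.
\]
Thus $f(W^\star)=0=\inf f$. Every $W$ in the affine hull of the iterates satisfies $\ip E{W-W_0}=0$, and so
\[
f(W)\ge\frac\mu{4\Lambda}\ge\frac{K^{-5}\ell^{-15/2}}C\ge2\eps.
\]

Finally, start from $W_0+X$ with $X$ small. Since $f$ is affine near $W_0,\dots,W_{T-1}$, the gradients are unchanged. The hyperparameters are then unchanged too, and every iterate is translated by $X$. On the translated affine hull, $f\ge2\eps|1+\ip EX|\ge\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:square}]
Take $T=\lfloor\exp(n^{1/25})\rfloor$ and $k=\lfloor\log_2T\rfloor$. Then $T^{1/k}\le4$, so the accuracy in Theorem~\ref{thm:lower} satisfies $\eps\ge2^{-20}n^{-8/25}>n^{-1/3}$ for large $n$. In particular $n\ge\eps^{-3}$. Also $n\ge3k+6$ for large $n$, so the theorem applies.
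\end{proof}

\section{Proofs in Section~\ref{sec:upper}}\label{app:upper}

The notation of Appendix~\ref{app:lower} is not used here. We write $\sigma_1(S)\ge\dots\ge\sigma_r(S)$ for the singular values of $S$, with the conventions $\sigma_0=\infty$ and $\sigma_{r+1}=0$.

\subsection{Polar factors near a matrix with a spectral gap}

\begin{lemma}\label{lem:gap}
Let $S,S'\in\R^{m\times n}$ and $0\le j\le r$, with $\sigma_j(S)>0$. Then
\[
0\le\|S\|_{\nuc}-\ip{\polar(S')}S\le\frac{4\|S-S'\|_F^2}{\sigma_j(S)}+2r\sigma_{j+1}(S).
\]
\end{lemma}

\begin{proof}
Write $S=\sum_i\sigma_iu_iv_i^\top$ and $P=\polar(S')$. The middle expression equals $\sum_i\sigma_i(1-u_i^\top Pv_i)$. Its terms are nonnegative, and those with $i>j$ sum to at most $2r\sigma_{j+1}$. Let $R$ be the sum of the terms with $i\le j$. We may assume $j\ge1$.

Let $\Pi_U$ and $\Pi_V$ project onto the orthogonal complements of $u_1,\dots,u_j$ and of $v_1,\dots,v_j$. Put $\tilde P=\sum_{i\le j}u_iv_i^\top+\Pi_UP\Pi_V$. Then $\ip{\tilde P-P}S=R$. Since $\|\tilde P\|_{\op}\le1$, we also have $\ip{\tilde P-P}{S'}\le0$. Hence
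\[
R\le\|\tilde P-P\|_F\,\|S-S'\|_F.
\]
Because $\Pi_U(\tilde P-P)\Pi_V=0$,
\[
\|\tilde P-P\|_F^2\le\sum_{i\le j}\bigl(\|u_i-Pv_i\|_2^2+\|v_i-P^\top u_i\|_2^2\bigr)\le4\sum_{i\le j}(1-u_i^\top Pv_i)\le\frac{4R}{\sigma_j}.
\]
The two inequalities give $R\le4\|S-S'\|_F^2/\sigma_j$.
\end{proof}

\subsection{The energy grows slowly over long windows}

\begin{lemma}\label{lem:drift}
Let $q\ge1$ be an integer and $L=q^{17(r+1)}$. For $0\le i\le L$ let $S_i,X_i\in\R^{m\times n}$ and $y_i\in\R$. Suppose that for all $1\le i\le L$ and $0\le l\le L$,
\begin{gather}
X_i=X_{i-1}-\polar(S_{i-1}),\qquad\|S_i-S_{i-1}\|_{\nuc}\le1,\qquad|y_i-y_{i-1}|\le1,\label{eq:hyp1}\\
y_l\ge y_i+\ip{S_i-S_{i-1}}{X_l-X_i}-1.\label{eq:hyp2}
\end{gather}
Then $E_i=y_i+\|S_i\|_{\nuc}$ satisfies $E_L-E_0\le64(r+1)L/q$.
\end{lemma}

\begin{proof}
All intervals below have integer endpoints. The \emph{gain} of $[s,t]$ is $E_t-E_s$. Each step gains at most $2$, so we may assume $q\ge32r$. For $0\le j\le r+1$ put
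\[
L_j=q^{17(r+1-j)},\qquad\theta_j=8q^8L_j,\qquad\epsilon_j=\frac{64(r+1-j)}q.
\]
We prove the following statement by downward induction on $j$.
\begin{quote}
$(\mathrm H_j)$\quad If $I\subset[0,L]$ has length $L_j$ and $\sigma_j(S_i)\ge\theta_j$ for all integers $i\in I$, then $I$ gains at most $\epsilon_jL_j$.
\end{quote}
Statement $(\mathrm H_{r+1})$ is vacuous, and $(\mathrm H_0)$ is the lemma. Assume $(\mathrm H_{j+1})$ and let $I$ be as in $(\mathrm H_j)$. Write $N=L_j$ and $B=N/q^4=q^{13}L_{j+1}$.

Call an integer $t\in I$ \emph{low} if $\sigma_{j+1}(S_t)<\theta_{j+1}$. For low $t$ and every integer $u\in I$, Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:low}
0\le\|S_t\|_{\nuc}-\ip{\polar(S_u)}{S_t}\le\frac{4N^2}{\theta_j}+2r\theta_{j+1}=\frac N{2q^8}+\frac{16rN}{q^9}\le\frac{B^2}N.
\end{equation}
We use the induction hypothesis where low times are sparse, and \eqref{eq:low} where they are frequent.

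\emph{Step 1: cutting the interval.} Suppose that $[s,t]\subset I$ and that there is no low time $u$ with $s+B<u<t$. Then all but at most $B+2+L_{j+1}\le3B$ steps of $[s,t]$ can be tiled by intervals to which $(\mathrm H_{j+1})$ applies. Hence
\begin{equation}\label{eq:nolow}
E_t-E_s\le\epsilon_{j+1}(t-s)+6B.
\end{equation}
If $I$ has no low time, this proves $(\mathrm H_j)$.

Otherwise let $t_0$ be the first low time. Let $t_i$ be the first low time that is at least $t_{i-1}+B$, for as long as one exists in $I$. Call $J_i=[t_{i-1},t_i]$ a \emph{segment}, and let $d_i\ge B$ be its length. A segment is \emph{short} if $d_i\le qB$, and \emph{long} otherwise. The interval $I$ consists of the segments, a head before $t_0$, and a tail after the last $t_i$. Each of these satisfies \eqref{eq:nolow}.

Cut $I$ into \emph{pieces} at the right endpoints of the short segments. A piece consists of long segments and at most three other intervals. A piece of length $z$ therefore gains at most $(\epsilon_{j+1}+6/q)z+18B$. Call a piece \emph{exceptional} if it is the first piece, is the last piece, or has length greater than $N/q^2$. There are at most $q^2+2$ exceptional pieces, and their total gain is at most
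\begin{equation}\label{eq:exceptional}
\epsilon_{j+1}N+\frac{6N}q+18(q^2+2)B\le\epsilon_{j+1}N+\frac{7N}q.
\end{equation}
If every piece is exceptional, we are done. Otherwise the remaining pieces form at most $q^2+1$ maximal intervals, which we call \emph{runs}. Each run is a union of segments of length at most $N/q^2$. Both of its endpoints are right endpoints of short segments.

\emph{Step 2: a convex minorant in time.} For each segment let
\[
a_i=\frac{\|S_{t_i}\|_{\nuc}-\|S_{t_{i-1}}\|_{\nuc}}{d_i}\in[-1,1].
\]
Fix an integer $l\in I$, and average \eqref{eq:hyp2} over the $d_i$ indices in $(t_{i-1},t_i]$. Replacing the values of $y$ and $X$ at those indices by $y_{t_i}$ and $X_{t_i}$ costs at most $d_i$ each, by \eqref{eq:hyp1}. We get
\[
y_l\ge y_{t_i}+\frac1{d_i}\ip{S_{t_i}-S_{t_{i-1}}}{X_l-X_{t_i}}-2d_i-1.
\]
Both endpoints of $J_i$ are low. So \eqref{eq:low} gives $|\ip{S_{t_i}-S_{t_{i-1}}}{\polar(S_u)}-a_id_i|\le B^2/N$ for all integers $u\in I$. We sum this over the at most $N$ steps between $t_i$ and $l$, and use $B^2/d_i\le d_i$. The result is
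\[
y_l\ge h_i(l),\qquad\text{where}\quad h_i(z)=y_{t_i}-a_i(z-t_i)-4d_i.
\]
Let $h=\max_ih_i$. This is a convex $1$-Lipschitz function on $\R$, and $h(l)\le y_l$ at the integers of $I$. Consequently
\begin{equation}\label{eq:touch}
0\le y_{t_i}-h(t_i)\le4d_i,\qquad h-h_i\le6d_i\quad\text{on }J_i.
\end{equation}

\emph{Step 3: the gain of the runs.} Let $H=N/q$, and let $h'$ be the right derivative of $h$. For real $z\in J_i$, \eqref{eq:touch} and convexity give
\[
h(z-H)\ge h_i(z)+a_iH\ge h(z)-6d_i+a_iH\ge h(z-H)+Hh'(z-H)-6d_i+a_iH.
\]
If $J_i$ lies in a run, then $d_i\le H/q$, and so $a_i\le-h'(z-H)+6/q$.

For a run $[s,t]$, \eqref{eq:touch} gives $y_t-y_s\le h(t)-h(s)+4qB$. The nuclear norm changes by the sum of $a_id_i$ over the segments of the run. Hence
\[
E_t-E_s\le4qB+\int_s^t\Bigl(h'(z)-h'(z-H)+\frac6q\Bigr)dz.
\]
The function $h'(z)-h'(z-H)$ is nonnegative. Its integral over $I$ is at most $2H$, because its antiderivative $h(z)-h(z-H)$ lies in $[-H,H]$. The runs therefore gain at most
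\[
4q(q^2+1)B+2H+\frac{6N}q\le\frac{13N}q
\]
in total. Together with \eqref{eq:exceptional}, this bounds the gain of $I$ by $(\epsilon_{j+1}+20/q)N\le\epsilon_jN$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:tight}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Replace $f$ by $f/\sqrt r$, which does not change the iterates. Now $f$ is $1$-Lipschitz for the operator norm, and $\|G_t\|_{\nuc}\le1$ and $\|M_t\|_{\nuc}\le1$. It suffices to prove the bound with $r^3$ in place of $r^{7/2}$. Define
\begin{gather*}
D=\|W_0-W^\star\|_{\op},\qquad R_t=D+\sum_{i<t}\lambda_i,\qquad\kappa_t=\frac{\lambda_t}{\gamma_t}=(t+1)^{\alpha-1/2},\\
\delta_t=f(W_t)-f(W^\star),\qquad V_t=\delta_t+\kappa_t\|M_t\|_{\nuc}.
\end{gather*}
Then $\|W_t-W^\star\|_{\op}\le R_t$ and $t^\alpha\le R_t\le D+t^\alpha/\alpha$.

\emph{Step 1: the momentum bounds the error.} Let $e_t=\delta_t-\ip{M_t}{W_t-W^\star}$. We claim that $e_t\le8\kappa_t$. Convexity gives $\delta_t\le\ip{G_t}{W_t-W^\star}$. Since $M_0=G_0$, we have $e_0\le0$. For $t\ge1$,
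\[
e_t\le\beta_t\bigl(\delta_t-\ip{M_{t-1}}{W_t-W^\star}\bigr)\le\beta_t(e_{t-1}+2\lambda_{t-1}).
\]
We have $\lambda_{t-1}\le2\gamma_t\kappa_t$. Since $t/(t+1)=1-\gamma_t^2$, we also have
\[
\frac{\beta_t\kappa_{t-1}}{\kappa_t}\le\frac{1-\gamma_t}{\sqrt{1-\gamma_t^2}}\le1-\frac{\gamma_t}2.
\]
The claim follows by induction. Therefore
\begin{equation}\label{eq:certificate}
V_t\le R_t\|M_t\|_{\nuc}+9\kappa_t.
\end{equation}

\emph{Step 2: one window.} Fix $t$, and set $q=\lfloor(t+1)^{3\alpha}\rfloor$ and $L=L(t)=q^{17(r+1)}$. Then $L\le(t+1)^{1/4}$, so $\gamma_t\le L^{-2}$. For $0\le i\le L$ it follows that
\begin{equation}\label{eq:slow}
\frac{\lambda_{t+i}}{\lambda_t},\ \frac{\gamma_{t+i}}{\gamma_t}\in\Bigl[1-\frac1L,\,1\Bigr],\qquad\|M_{t+i}-M_t\|_{\nuc}\le2L\gamma_t\le\frac2L.
\end{equation}
We apply Lemma~\ref{lem:drift} to
\[
S_i=\frac{M_{t+i}}{6\gamma_t},\qquad X_i=-\sum_{l<i}\polar(M_{t+l}),\qquad y_i=\frac{f(W_{t+i})-\ip{M_t}{W_{t+i}}}{6\lambda_t}.
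\]
Note that $6(S_i-S_{i-1})=(\gamma_{t+i}/\gamma_t)(G_{t+i}-M_{t+i-1})$. Condition \eqref{eq:hyp1} follows from this identity and the Lipschitz bound. By \eqref{eq:slow},
\[
\bigl\|6(S_i-S_{i-1})-(G_{t+i}-M_t)\bigr\|_{\nuc}\le\frac4L,\qquad
\Bigl\|\frac{W_{t+l}-W_{t+i}}{\lambda_t}-(X_l-X_i)\Bigr\|_{\op}\le1.
\]
Using convexity and $\|X_l-X_i\|_{\op}\le L$, we obtain
\[
6(y_l-y_i)\ge\ip{G_{t+i}-M_t}{X_l-X_i}-2\ge6\ip{S_i-S_{i-1}}{X_l-X_i}-6,
\]
which is \eqref{eq:hyp2}. Multiplying the conclusion of the lemma by $6\lambda_t$ gives
\[
\delta_{t+L}+\kappa_t\|M_{t+L}\|_{\nuc}\le V_t-\sum_{i<L}\lambda_{t+i}\ip{M_t}{\polar(M_{t+i})}+\frac{Cr\lambda_tL}q.
\]
By \eqref{eq:slow}, $\ip{M_t}{\polar(M_{t+i})}\ge\|M_t\|_{\nuc}-4/L$. Let $w=R_{t+L}-R_t$. Since $t+L\le2(t+1)$, we have $w\ge\lambda_tL/2$. Also $L\ge q\ge\frac12(t+1)^{3\alpha}$ and $\kappa_{t+L}\le\kappa_t$. Hence
\begin{equation}\label{eq:window}
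V_{t+L}\le V_t-w\|M_t\|_{\nuc}+Crw(t+1)^{-3\alpha}.
\end{equation}

\emph{Step 3: summing over windows.} Multiply \eqref{eq:window} by $R_{t+L}=R_t+w$ and apply \eqref{eq:certificate}:
\[
R_{t+L}V_{t+L}-R_tV_t\le w\bigl(9\kappa_t+CrR_{t+L}(t+1)^{-3\alpha}\bigr).
\]
Here $\kappa_t\le(t+1)^{-2\alpha}$ and $R_{t+L}\le Cr(1+D)(t+1)^\alpha$. Therefore
\[
R_{t+L}V_{t+L}-R_tV_t\le Cr^2(1+D)\,w\,(t+1)^{-2\alpha}\le Cr^2(1+D)\sum_{i=t}^{t+L-1}(i+1)^{-1-\alpha}.
\]
Let $\tau_0=0$ and $\tau_{j+1}=\tau_j+L(\tau_j)$, so that $\tau_1=1$. We sum the last inequality over these windows. Since $R_0V_0\le D(D+1)$ and $\sum_{i\ge1}i^{-1-\alpha}\le1+1/\alpha$, we get
\[
\delta_{\tau_j}\le V_{\tau_j}\le Cr^3(1+D)^2\tau_j^{-\alpha}\qquad(j\ge1).
\]
Given $T\ge1$, choose $j\ge1$ with $\tau_j\le T<\tau_{j+1}$. Then $T\le3\tau_j$, and
\[
\delta_T\le\delta_{\tau_j}+L(\tau_j)\lambda_{\tau_j}\le\delta_{\tau_j}+\tau_j^{\alpha-3/4}\le Cr^3(1+D)^2T^{-\alpha}.\qedhere
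\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Take the constant in the hypothesis $\eps\le r^{-C}$ large enough. The prefactor in Theorem~\ref{thm:upper} is then at most $\eps^{-1/20}$. Since $r\ge9$, this gives
\[
\mathcal T(r,n,\eps)\le\bigl\lceil\eps^{-\frac{21}{20}\cdot204(r+1)}\bigr\rceil\le\eps^{-250r}.
\]
For the lower bound, let $k=\lfloor r/3\rfloor-2\ge r/11$ and $T=\lfloor\eps^{-k/20}\rfloor$. Then $T\ge\max\{T_0,2^k\}$ and
\[
\eps':=T^{-10/k}(\log T)^{-8}\ge\eps^{1/2}\bigl(r\log(1/\eps)\bigr)^{-8}>\eps.
\]
In particular $n\ge(\eps')^{-3}$, so Theorem~\ref{thm:lower} applies with accuracy $\eps'$. Hence $\mathcal T(r,n,\eps)\ge T+1>\eps^{-k/20}\ge\eps^{-r/220}$.
\end{proof}

\end{document}
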